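# Competing with the Bayes-Optimal Policy under Objective Bounds in Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the optimal value are often available before Bayesian optimization begins. We give a one-step acquisition rule that competes with the best fully adaptive policy holding the same bounds. The setting is a domain of $N$ points, $T$ evaluations with Gaussian noise of fixed positive variance, and any known Gaussian process prior with bounded mean and variance. Given an upper or a lower bound of prior probability $p$, the expected cumulative regret of the rule is at most $\mathrm{polylog}(NT/p)$ times the Bayes-optimal regret, plus one. For two-sided bounds, and on average for an exactly known optimum, the same holds with an added term $\mathrm{polylog}(NT/p)\sqrt T$. The results extend to knowledge described by linear inequalities, such as monotonicity or a Lipschitz bound. The rule needs polynomially many posterior samples, and the exponent of the logarithm is a large absolute constant. The conditioned priors are not Gaussian. We handle them with a structure theorem for Gaussian points in polyhedra and a Fisher information bound on what adaptive queries can detect.

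## 1. Introduction

Bayesian optimization (BO) places a prior, usually a Gaussian process (GP), on an expensive objective and selects each query by optimizing an acquisition function. The prior and the budget determine a policy with the least expected regret, but the dynamic program defining it is far too large to solve (Frazier, 2018). Most guarantees therefore concern rates. They are stated through the maximum information gain (Srinivas et al., 2010) or for particular families of kernels (Scarlett, 2018; Iwazaki, 2025); see Takeno (2026) for one-step lookahead rules. Comparisons with the optimal policy itself are known for independent arms (Guha and Munagala, 2007) and adaptive submodular objectives (Golovin and Krause, 2011).

Users often know more than a GP expresses. Jeong and Kim (2021) proposed the objective bound conditional GP (OBCGP), which conditions on a hypothetical point $x_M$ whose latent value respects known bounds on the optimum. Other surrogates use an exact optimum (Nguyen and Osborne, 2020), inexact bounds (Nguyen et al., 2021; Wang et al., 2025), or shape constraints (Jauch and Peña, 2016). A known optimum can change the attainable regret in multi-armed bandits (Bubeck et al., 2013). Yet the regret bound for the OBCGP has the same rate as that for the ordinary GP. It leaves open whether a tractable rule can extract what a bound is worth.

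We answer this question up to polylogarithmic factors, for finite domains, known priors, and Gaussian noise of fixed positive variance. Our benchmark is the optimal policy that has the same knowledge. For one-sided bounds, the comparison is multiplicative apart from an additive constant (Theorem 2). For general knowledge described by linear inequalities and a few exact values, it includes a term of order $\sqrt T$ (Theorem 1). The guarantee depends on the probability of the knowledge only through its logarithm, and it requires no smoothness or stationarity. We know of no earlier guarantee of this kind for a GP conditioned on bounds or shape constraints. It cannot be obtained by discarding the knowledge, which can be worth a polynomial factor (Section 6).

The method develops the central idea of the OBCGP. We write the exact conditional law as a mixture of GPs, each conditioned on polylogarithmically many latent inducing variables and reweighted by a slowly varying factor. We then query where the latent variables explain the most predictive variance per unit of regret. Dividing regret by information follows Russo and Van Roy (2018). Our lower bound for the competing policy uses a reference model, as in Foster et al. (2021), and adapts an argument of Schramm and Steif (2010).

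## 2. Methodology

### 2.1. Review of a Gaussian Process

Let $|\Omega|=N$ and $f\sim GP(\mu,K)$, where $K(x,x)\le1$, $|\mu(x)|\le B$, and $B\ge1$. We write
$$f(x)=\mu(x)+\langle\phi_x,g\rangle,\qquad \|\phi_x\|\le1,$$
where $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$ and $d=\operatorname{rank}K$. Query $t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. Let $f^*=\max_xf(x)$. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$.

Let $\gamma_t$ be the ordinary GP posterior of $g$ before query $t$. For $t\le T+1$, its covariance satisfies
$$\Sigma_t=\Big(I+\sigma^{-2}\sum_{s<t}\phi_{x_s}\phi_{x_s}^\top\Big)^{-1},\qquad (1+T/\sigma^2)^{-1}I\preceq\Sigma_t\preceq I.\tag1$$
We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. The variance of $f(x)$ under $\gamma_t$ is $\sigma_t^2(x)$, and its conditional variance given $\Pi_Wg$ is $\sigma_t^2(x\mid W)$.

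### 2.2. Conditioning on Prior Knowledge

A random variable $Y$ is revealed before the first query. Suppose that $\mathbb R^d$ is covered by $n_c$ polyhedra with null overlaps, called *cells*. Each cell is defined by at most $m$ affine inequalities and carries a list of at most $k_0$ affine functionals. We call $Y$ *polyhedral knowledge* if its law given $g$ depends only on the cell containing $g$ and on the values of that cell's functionals.

We assume that each cell has a fixed maximizer $x_M$ and lists $f(x_M)-f(x)\ge0$, $x\in\Omega$, among its inequalities. Subdividing the cells achieves this. It multiplies $n_c$ by at most $N$ and adds $N$ to $m$.

We evaluate policies conditionally on an event $\mathcal E$ determined by $Y$, with $p=P(\mathcal E)>0$. The benchmark is
$$R^*=\inf_\pi E^\pi[R_T\mid\mathcal E],$$
where $\pi$ ranges over all adaptive randomized policies that see $Y$.

**Case 1. One-sided knowledge.** Here $\mathcal E=\{g\in S\}$ and $Y=1_{\mathcal E}$, where $S$ is, up to a null set, a polyhedron or the complement of one. This includes $f^*\le u_p$, $f^*\ge l_p$, monotonicity, and a Lipschitz bound. The cells record the first violated inequality, if any.

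**Case 2. Two-sided or exact knowledge.** Here $Y$ is any possibly random function of $f^*$, such as $1\{l_p\le f^*\le u_p\}$ or $f^*$ itself. The cells record $x_M$, and each carries the functional $f(x_M)$. For $Y=f^*$, taking $p=1$ averages over the revealed value.

Our size parameter is
$$L=\left\lceil C_0\left(2+k_0+\log\frac{n_c\,m\,N\,T\,B\,(\sigma+\sigma^{-1})}{p}\right)\right\rceil,\tag2$$
where $C_0$ is a sufficiently large absolute constant. For knowledge about $f^*$, with $B$ and $\sigma$ fixed, $L=O(\log(2NT/p))$.

## 3. Inference

Hard constraints make the conditional law irregular near its boundary, and a thin cell may have no points far from its boundary. The next result shows that fixing a few linear functionals removes this difficulty.

**Proposition 1.** *Let $L$ exceed an absolute constant, and let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^d$ with $m\le e^L$. With $\gamma$-probability at least $1-e^{-L}$, either some $\ell_j(g)<0$, or there is a subspace $V$ with $\dim V\le3L^2$ such that*
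$$\operatorname{dist}(\nabla\ell_j,V)\le(3L^2)^{47}\,\ell_j(g)\quad\text{for all }j.$$

The left side is the conditional standard deviation of $\ell_j$ given $\Pi_Vg$. Nazarov's surface area bound (Nazarov, 2003; Klivans et al., 2008) gives a similar statement with $V=\{0\}$, but its failure probability is only polynomially small in $L$. That is too large both for conditioning on rare events and for bounding expected regret.

We find inducing variables by a weighted form of randomly pivoted Cholesky factorization (Chen et al., 2025). Given $g$, let $\ell_j\ge0$ be the inequalities of its cell, and put $d_j(V)=\operatorname{dist}(\nabla\ell_j,V)$. Let $V_0$ be spanned by the gradients of the cell's functionals. For $i=1,\dots,L^4$, stop if all $d_j(V_{i-1})$ vanish. Otherwise, draw an index $j_i$ with probabilities
$$\omega_{ij}\propto\big(d_j(V_{i-1})/\ell_j(g)\big)^L,\tag3$$
and set $V_i=V_{i-1}+\operatorname{span}(\nabla\ell_{j_i})$. We use the convention $0/0=0$.

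Let $V$ be the last subspace. The latent label $\theta$ consists of the cell, the drawn indices, and $\Pi_Vg$. The *slice* of $\theta$ is the affine space on which $\Pi_Vg$ has this value. Define
$$v=L\sum_{i,j}\omega_{ij}\frac{\nabla\ell_j}{\ell_j(g)},\qquad W=V+\operatorname{span}(v),\qquad u=\max_j\frac{d_j(V)}{\ell_j(g)}.\tag4$$

**Proposition 2.** *Let $Y$ be polyhedral knowledge.*

*(a) Given $\theta$, $Y$, and the data before query $t$, the law of $g$ is $\gamma_t$ conditioned on the slice and reweighted by a function $\rho_\theta\in[0,1]$ that does not depend on $t$. On the slice, $\rho_\theta$ is log-concave. Inside the cell, the gradient of $\log\rho_\theta$ along the slice is $(I-\Pi_V)v$, whose norm is at most $L^5u$.*

*(b) $P(u>L^{95})\le e^{-L/2}$.*

In Case 2, the first inducing variable is $f(x_M)$, as in the OBCGP. The further variables and $\rho_\theta$ account for the constraint that no other value exceeds it.

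## 4. Acquisition Function

Let $E_t$ denote the posterior expectation over $(g,\theta)$ before observation $t$, given $Y$, the data, and the policy's own randomness. Define
$$\Delta_t(x)=E_t[f^*-f(x)],\qquad I_t(x)=\frac{\sigma_t^2(x)-\sigma_t^2(x\mid W)}{\sigma_t^2(x)+\sigma^2}.$$
Thus $I_t(x)$ is the fraction of the predictive variance explained by the latent subspace $W$.

This quantity has a small total along every run. For fixed $W$, the Gaussian update formula shows that $-\log(1-I_t(x_t))$ is the decrease in the log-determinant of the covariance of $\Pi_Wg$. By Eq.(1),
$$\sum_{t\le T}I_t(x_t)\le\dim W\cdot\log(1+T/\sigma^2)\le L^6.\tag5$$
Hence $b_t=2-L^{-6}\sum_{s<t}I_s(x_s)$ lies in $[1,2]$. We choose an anchor
$$z_t\in\arg\min_zE_t\big[b_t\,(f^*-f(z))\big],\tag6$$
and then query
$$x_t\in\arg\min_x\frac{\Delta_t(x)}{a_t(x)+1/T},\qquad a_t(x)=E_t\left[\Big(1+\frac{f^*-f(z_t)}{\Delta_t(z_t)}\Big)I_t(x)\right].\tag7$$
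We call this the regret-to-explained-variance (REV) rule. The weight in $a_t$ emphasizes rare functions for which the anchor is a costly choice.

## 5. Regret Bounds

**Theorem 1.** *There is an absolute constant $C$ such that, for every prior and noise level in Section 2.1, all polyhedral knowledge $Y$, and every event $\mathcal E$ determined by $Y$ with probability $p>0$, the REV rule satisfies*
$$E[R_T\mid\mathcal E]\le L^C\Big((1+\sigma^{-2})R^*+\sqrt{(1+\sigma^2)T}\Big).$$

**Theorem 2.** *In Case 1, the REV rule satisfies*
$$E[R_T\mid\mathcal E]\le L^C(1+\sigma^{-2})R^*+1.$$

Both theorems also hold for a Monte Carlo version using $O(T^4L(B+L)^2)$ exact posterior samples per query. Once its cell is known, each sample requires a number of arithmetic operations polynomial in $N,m,L,T$. For an interval or an exact optimum, the posterior is a mixture of at most $N$ Gaussians truncated to polyhedra. Such components are the subject of standard log-concave sampling methods (Lovász and Vempala, 2006).

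The proofs are in the Supplementary Materials. Their main step shows that the minimum in Eq.(7) is, up to the stated factors and additive terms, a lower bound on the regret of every policy. If no single query has a good ratio, then no inexpensive adaptive sequence of queries can distinguish a typical mixture component from the ordinary GP. The tool is the following inequality.

**Proposition 3.** *Let $\gamma'$ be $\gamma$ conditioned on $\Pi_Vg=c$. Let $q$ be a Lipschitz function on this slice with $\int q^2d\gamma'=1$, and put $J=\int\nabla q\nabla q^\top d\gamma'$. Suppose that $\dim V$, $\|c\|^2$, and $\operatorname{tr}J$ are at most $A$. If the queries of a policy, at most $T$ in number, always satisfy*
$$\sigma^{-2}\sum_s\phi_{x_s}^\top(J+\Pi_V)\phi_{x_s}\le\alpha,$$
*then its transcripts under $q^2\gamma'$ and $\gamma$ have total variation distance at most $5(A\alpha)^{1/4}$.*

The matrix $J+\Pi_V$ is fixed before the first query, although the policy may adapt arbitrarily.

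## 6. The Value of a Bound: An Example

Take $\sigma=1$. Let one point have the known value $0$, and let $\lfloor T^{3/4}\rfloor$ other points have independent $N(-h,1)$ values, where $P(N(0,1)>h)=1/T$. Let $Y$ state whether the bound $f^*\le0$ holds, and take $p=1$.

**Proposition 4.** *In this example, every policy that ignores $Y$ has expected regret at least $T^{3/4-o(1)}$. The REV rule has expected regret at most $T^{5/8+o(1)}$.*

Thus one bit about the optimum can be worth a polynomial factor, and the additive term in Theorem 1 does not hide the gain.

## 7. Conclusion

On a finite domain with a known prior and fixed Gaussian noise, objective bounds and linear shape constraints can be used almost as well as the Bayes-optimal policy uses them. The loss is a polylogarithmic factor, with an additive $\sqrt T$ term outside Case 1. The rule makes one decision at a time and needs only posterior samples.

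The exponent $C$ from our proof is in the hundreds, so the results concern growth rates and give no useful numerical guarantee at practical budgets. They also deteriorate as $\sigma\to0$, and they do not cover the noiseless model of Jeong and Kim (2021). Reducing $C$ and removing the $\sqrt T$ term in Case 2 remain open.

# Supplementary Materials

We use three standard facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If a law has a log-concave density relative to a standard Gaussian, then $P(h-Eh>t)\le e^{-t^2/2}$ for every 1-Lipschitz $h$ (Ledoux, 2001).
- Under a log-concave law, $(E\ell^2)^{1/2}\le C'E|\ell|$ for affine $\ell$, with $C'$ absolute (Borell, 1974).

Throughout, $L$ is large. A quantity is *negligible* if it is at most $e^{-cL}$ for an absolute $c>0$. For large $C_0$, it remains negligible after multiplication by the fixed powers of $L,n_c,m,N,T,B,\sigma^{\pm1},1/p$ that occur below. Let $G=f^*-\min_xf(x)$. Since $EG^2\le8B^2+8N$, the expectation of $G$ over an event of negligible probability is negligible.

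## A. Proof of Proposition 1

**Lemma 1.** *Let $s_j(g)=t_j-\langle n_j,g\rangle$ for $j\le m\le e^L$, with $\|n_j\|=1$. Put $Q_s=\{\min_js_j\ge s\}$ and $Q=Q_0$. Suppose that $\gamma(Q)\ge e^{-L}$ and that some $c\in Q_{1/L}$ has $\|c\|\le L$. Then $\gamma(Q_\delta)\ge\gamma(Q)/2$ for $\delta=L^{-47}$.*

*Proof.* Call $g$ *typical* if its projection onto the span of any $7L$ or fewer normals has norm at most $L^2$. By concentration and a union bound, the other points have measure at most $e^{14L^2-L^4/4}\le e^{-L}/4$.

Put $\alpha=L^{-11}$. Call a typical $g\in Q$ *stuck* if some probability vector $\lambda$ satisfies
$$\Big\|\sum_j\lambda_jn_j\Big\|\le\alpha,\qquad\sum_j\lambda_js_j(g)\le\alpha^2.$$

*Step 1: the stuck points have measure less than $e^{-L}/4$.* Let $y=\sqrt{1-\alpha^2}\,g+\alpha\xi$, with $\xi$ an independent standard Gaussian. The Hermite expansion gives $P(g\in S,y\in S)\ge\gamma(S)^2$ for every Borel set $S$. If the claim failed, some stuck $g$ would therefore have $P(y\in Q\mid g)\ge e^{-L}/4$. Fix this $g$ and its $\lambda$.

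If $y\in Q$, then $\langle n_j,\xi\rangle\le s_j(g)/\alpha+\alpha L^2$ for all $j$. Hence $\sum_j\lambda_j\langle n_j,\xi\rangle_+\le2\alpha L^2$. Outside an event of probability $e^{-L}/8$, we also have $\max_j|\langle n_j,\xi\rangle|\le L$ and $|\sum_j\lambda_j\langle n_j,\xi\rangle|\le\alpha L$. Together these give $\sum_j\lambda_j|\langle n_j,\xi\rangle|\le5\alpha L^2$, and so
$$\xi^\top M\xi\le\tau,\qquad M=\sum_j\lambda_jn_jn_j^\top,\qquad\tau=5\alpha L^3.$$
Markov's inequality applied to $e^{-\xi^\top M\xi/(2\tau)}$ yields
$$e^{-L}/8\le e^{1/2}\det(I+M/\tau)^{-1/2}.$$
Thus $\log\det(I+M/\tau)\le3L$.

Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue above $\tau$. Since $\log(1+x)\ge\min(x,1)/2$,
$$\dim U\le6L,\qquad\sum_j\lambda_j\|(I-\Pi_U)n_j\|^2\le6L\tau.$$
Apply Carathéodory's theorem to the points $(\Pi_Un_j,\ \|(I-\Pi_U)n_j\|^2,\ s_j(g))$. It gives a probability vector $\lambda'$ with the same averages and at most $7L$ nonzero entries. The vector $w=\sum_j\lambda_j'n_j$ has norm at most $\alpha+\sqrt{6L\tau}\le7\sqrt\alpha L^2$. As $g$ is typical,
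$$\frac1L\le\sum_j\lambda'_js_j(c)=\sum_j\lambda_j's_j(g)+\langle w,g-c\rangle\le\alpha^2+\|w\|(L^2+L)\le15L^{-3/2}.$$
This is a contradiction.

*Step 2: moving points inward.* Let $g\in Q$ be typical and not stuck. Such points have measure at least $e^{-L}/2$. Put $s=\alpha^2/2$ and run the perceptron iteration (Novikoff, 1962). Start with $w_0=0$. While some $j$ has $s_j(g-w_i)<s$, set $w_{i+1}=w_i+sn_j$. Each step satisfies
$$\|w_{i+1}\|^2\le\|w_i\|^2+3s^2-2s\,s_j(g).$$
Suppose that $n=\lceil3/\alpha^2\rceil$ steps occur. The empirical distribution $\lambda$ of the chosen indices then has $\|\sum\lambda_jn_j\|\le\sqrt{3/n}$ and $\sum\lambda_js_j(g)\le3s/2$, so $g$ is stuck.

The iteration therefore stops earlier, with $g-w\in Q_s$ and $\|w\|\le1$. There are at most $(m+1)^n$ possible vectors $w$, so one of them has $\gamma(Q_s+w)\ge e^{-L}(m+1)^{-n}/2$. A Gaussian change of measure and the Cauchy–Schwarz inequality give $\gamma(Q_s+w)^2\le e^{\|w\|^2}\gamma(Q_s)$. Hence $\gamma(Q_s)\ge\exp(-L^{24})$.

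*Step 3: interpolation.* By Prékopa's theorem, $r\mapsto\gamma(Q_r)$ is log-concave. Thus
$$\gamma(Q_\delta)\ge\gamma(Q)\gamma(Q_s)^{\delta/s}\ge\gamma(Q)e^{-2/L}.\qquad\square$$

*Proof of Proposition 1.* We use a density increment argument; compare the decompositions of Eldan (2020). Allow only subspaces spanned by some of the $\nabla\ell_j$. Let $S$ be the Borel set on which the conclusion then fails, and suppose that $\gamma(S)>e^{-L}$.

A *state* consists of such a subspace $V$, a slice $F=\{\Pi_Vg=c\}$, and a polyhedron $Q=\{g\in F:\ell_j(g)\ge\tau_j\ \forall j\}$ with all $\tau_j\ge0$. We require $\gamma_F(S\cap Q)>0$, where $\gamma_F$ is the standard Gaussian law on $F$. Its score is
$$\log\gamma_F(S\cap Q)+2L\log\frac{\gamma_F(S\cap Q)}{\gamma_F(Q)}-\dim V.$$
All three terms are nonpositive. The state with $V=\{0\}$ and $\tau=0$ has score at least $-(2L+1)L$. Fix a state whose score is within $1$ of the supremum. It has $\dim V\le3L^2$ and $\gamma_F(S\cap Q)\ge e^{-3L^2}$.

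For each $\ell_j$ that is not constant on $F$, put $s_j=(\ell_j-\tau_j)/\operatorname{dist}(\nabla\ell_j,V)$, and discard duplicates. There is at least one such $j$, since otherwise $S\cap Q$ would be empty. Under $\gamma_F$, each $s_j$ is normal with variance one, so its density $\varphi_j$ is at most one.

We divide $Q$ into hyperplane sections in two ways, each section being a state with one more fixed functional. Let $r$ and $r'$ be the densities of the section's label under $\gamma_F(\cdot\mid S\cap Q)$ and $\gamma_F(\cdot\mid Q)$. Passing to a section on which $s_j$ is fixed changes the score by
$$\log(r/\varphi_j)+2L\log(r/r')-1.\tag8$$
By the choice of the state, the $r$-average of this change is at most $1$.

First, fix $j$ and label by the value of $s_j$. Let $\bar g$ be the mean of $\gamma_F(\cdot\mid S\cap Q)$. A density on $[0,\infty)$ with mean $s_j(\bar g)$ has entropy at most $1+\log s_j(\bar g)$. Also, $\int r\log(r/r')\ge0$. Averaging Eq.(8) gives $s_j(\bar g)\ge e^{-3}$.

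By Jensen's inequality, $\|\bar g-c\|^2\le2\log(1/\gamma_F(S\cap Q))\le6L^2$. Lemma 1 therefore applies in $F$ with parameter $3L^2$. It gives $\gamma_F(Q_\delta)\ge\gamma_F(Q)/2$ for $\delta=(3L^2)^{-47}$. Every point of $Q_\delta$ satisfies the conclusion of the proposition, so $S\cap Q_\delta=\emptyset$.

Second, label by $(j,t)$, where $t=\min_is_i=s_j$. The section $\{s_j=t,\ s_i\ge t\ \forall i\}$ is again a state. Now $r$ is supported on $\{1,\dots,m\}\times[0,\delta)$, a set of $r'$-mass at most $1/2$. The average of Eq.(8) is at least $-\log m+2L\log2-1>1$. This is a contradiction. $\square$

## B. Proof of Proposition 2

(a) Let $\rho_\theta(g)$ be the probability, given $g$, of obtaining the cell and the indices in $\theta$. The label $\theta$ determines everything on which the law of $Y$ depends. Bayes' rule therefore gives the stated conditional law.

On the slice, the numerators in Eq.(3) for the drawn indices are constant. Thus $\rho_\theta$ is a constant times the indicator of the cell, divided by
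$$\prod_i\sum_j\big(d_j(V_{i-1})/\ell_j(g)\big)^L.$$
Each sum is log-convex, so $\rho_\theta$ is log-concave. Differentiating gives $(I-\Pi_V)v$, whose norm is at most $L\cdot L^4\cdot u$.

(b) Put $e_j=\nabla\ell_j/\ell_j(g)$, $k=L^4$, and $u_0=(3L^2)^{47}$. The following statements hold except with probability $(n_c+n_cm+km)e^{-L}\le e^{-L/2}$.

1. All $e_j$ lie within $u_0$ of a subspace of dimension at most $3L^2$. This is Proposition 1, applied to each cell.
2. All $\|e_j\|\le e^L$. This uses $P(|\ell_j|<e^{-L}\|\nabla\ell_j\|)\le e^{-L}$.
3. Each drawn index has $\operatorname{dist}(e_{j_i},V_{i-1})\ge e^{-1}\max_j\operatorname{dist}(e_j,V_{i-1})$. This follows from Eq.(3).

If the procedure stops early, then $u=0$. Otherwise, we bound a determinant in two ways, as in DeVore et al. (2013). By statement 3, the Gram matrix of $e_{j_1},\dots,e_{j_k}$ has determinant at least $(u/e)^{2k}$. By statement 2, its eigenvalues are at most $ke^{2L}$. By statement 1, those after the largest $3L^2$ sum to at most $ku_0^2$. The arithmetic–geometric mean inequality gives
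$$(u/e)^{2k}\le(ke^{2L})^{3L^2}(2u_0^2)^k\le(2eu_0^2)^k.$$
Hence $u\le7u_0\le L^{95}$. $\square$

We also need to locate the slice. Let $c_t$ be its nearest point to the origin, in coordinates in which $\gamma_t$ is standard Gaussian.

**Lemma 2.** *For every policy and every $t\le T$, $P(\|c_t\|^2>L^6)\le2e^{-L}$.*

*Proof.* Let $Z_\theta$ be the integral of $\rho_\theta$ under $\gamma$ conditioned on the slice. There are at most $e^{L^5}$ choices of cell and indices. For each choice, $\Pi_Vg$ has subprobability density $Z_\theta$ relative to the standard Gaussian on $V$. Hence
$$E\big[e^{\|c_1\|^2/4}/Z_\theta\big]\le e^{L^5}2^{L^4}.$$
So $\|c_1\|^2+2\log(1/Z_\theta)\le8L^5$ except with probability $e^{-L}$.

Fix $Y$ and $\theta$. The likelihood ratio of the data under this component, relative to $\gamma$, is at least $e^{-L}$ except with probability $e^{-L}$. Since $\rho_\theta\le1$, it is at most $Z_\theta^{-1}$ times the ratio of the densities of $\Pi_Vg$ under $\gamma_t$ and $\gamma$. By Eq.(1), this is at most
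$$Z_\theta^{-1}(1+T/\sigma^2)^{\dim V/2}\exp\big((\|c_1\|^2-\|c_t\|^2)/2\big).$$
Combining the bounds gives $\|c_t\|^2\le11L^5$. $\square$

## C. Proof of Proposition 3

We may assume $0<\alpha\le A$ and $A\alpha\le1$. Indeed, the bound is trivial if $A\alpha>1$. If $A<\alpha$, we may take $n=1$ below and omit the low-degree sum.

First compare $q^2\gamma'$ with $\gamma'$, working in coordinates on the slice. Let $\mathcal H$ be the transcript, including the policy's random seed. Under $\gamma'$, the posterior is $N(\hat g,\Sigma)$. Thus $g=\hat g+\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $\mathcal H$.

The likelihood ratio of the two transcript laws is $E[q(g)^2\mid\mathcal H]$, while $E[q(\xi)^2\mid\mathcal H]=1$. Bounding total variation by Hellinger distance, and then using the conditional triangle inequality, gives
$$\mathrm{TV}\le\big\|E[q(g)^2\mid\mathcal H]^{1/2}-1\big\|_2\le\|q(g)-q(\xi)\|_2.$$

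Write $q=\sum_iq_i$ for its Hermite expansion by degree. Let $S_i$ be the symmetric tensor of leading coefficients of $q_i$, so that $\|q_i\|_2^2=i!\|S_i\|^2$. Put $J_i=E\nabla q_i\nabla q_i^\top$. Then $\sum_iJ_i=J$ and $\operatorname{tr}J_i=i\|q_i\|_2^2$.

Following Schramm and Steif (2010), we use the fact that the leading coefficients after conditioning do not involve the observed values. As a polynomial in $\xi$, $q_i(g)$ has leading tensor $(\Sigma^{1/2})^{\otimes i}S_i$. Therefore
$$E[q_i(g)q_i(\xi)\mid\mathcal H]=i!\,\big\langle S_i,(\Sigma^{1/2})^{\otimes i}S_i\big\rangle.$$
Since $0\preceq\Sigma\preceq I$, the operator $I-(\Sigma^{1/2})^{\otimes i}$ is at most the sum of the $i$ operators that apply $I-\Sigma$ to one tensor factor. Hence
$$\|q_i(g)-q_i(\xi)\|_2^2\le2E\operatorname{tr}\big((I-\Sigma)J_i\big).$$
On the slice, $I-\Sigma\preceq\sigma^{-2}\sum_s\phi_{x_s}\phi_{x_s}^\top$, so these bounds sum to at most $2\alpha$. For any integer $n\ge1$, splitting into degrees below $n$ and at least $n$ gives
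$$\|q(g)-q(\xi)\|_2\le\sqrt{2(n-1)\alpha}+2\sqrt{A/n}.$$
With $n=\lceil\sqrt{A/\alpha}\rceil$, this is at most $4(A\alpha)^{1/4}$.

Next, couple $g\sim\gamma$ with $g'=(I-\Pi_V)g+c\sim\gamma'$. For fixed $(g,g')$, the transcript laws have Kullback–Leibler divergence at most $\alpha\|\Pi_Vg-c\|^2/2$. By convexity, the divergence between the mixtures is at most $A\alpha$. Pinsker's inequality bounds their distance by $\sqrt{A\alpha/2}\le(A\alpha)^{1/4}$. $\square$

## D. A Lower Bound for Every Competing Policy

Fix a competing policy that sees $Y$. Run it separately on the same $f$, with independent noise and randomness, and let $R$ be its cumulative regret.

Call $\theta$ *regular at time $t$* if $\|c_t\|^2\le L^6$ and $P_t(u>L^{95}\mid\theta)\le e^{-L/4}$. Let $\mathcal B_t$ be the event that $\theta$ is not regular or $u>L^{95}$. By Proposition 2, Lemma 2, and Markov's inequality, $P(\mathcal B_t)\le2e^{-L/4}$. Hence
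$$\zeta_t=\big(E_tG^2\cdot P_t(\mathcal B_t)\big)^{1/2}$$
has negligible expectation.

**Lemma 3.** *Suppose that the anchor satisfies $0<\Delta_t(z_t)\le4\min_x\Delta_t(x)$. Let $\Lambda_t$ be the minimum in Eq.(7). For an absolute constant $C_1$,*
$$\Lambda_t\le L^{C_1}\Big((1+\sigma^{-2})E_tR+\sqrt{(1+\sigma^2)T}\Big)+4T\zeta_t.$$
*The square-root term can be omitted if*
$$(E_t\ell^2)^{1/2}\le L^2E_t|\ell|\quad\text{for all affine }\ell.\tag9$$

*Proof.* Drop the index $t$. Change coordinates so that $\gamma_t$ is standard Gaussian and $f(x)=\mu(x)+\langle\phi_x,g\rangle$. Gradients, and the subspaces $V$ and $W$ that they span, are multiplied by $\Sigma_t^{1/2}$. By Eq.(1), gradient norms along slices do not increase, and $\|\phi_x\|\le1$. Thus
$$\|\Pi_W\phi_x\|^2\le(1+\sigma^2)I(x).$$
Put $U=L^{95}$, $A=L^{201}$, and $\epsilon=L^{-6}$. Eq.(7) gives $\Delta(x)\ge\Lambda/T$ for all $x$. We may assume $\Lambda>4T\zeta$. Then $\zeta<\Delta(x)/4$ for all $x$, which also forces $P_t(\mathcal B)\le1/2$. Unless Eq.(9) holds, we may further assume
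$$\Lambda\ge50\sqrt{A^3(1+\sigma^2)T}.\tag{10}$$

*Step 1: smoothing the components.* For regular $\theta$, let $\nu_\theta$ be the posterior of $g$, and let $\gamma_\theta$ be the standard Gaussian law on the slice. Let $\chi$ equal $2U/u-1$, clipped to $[0,1]$, inside the cell, and zero outside it. On the slice, $\chi$ is $2U$-Lipschitz. It equals one where $u\le U$ and zero where $u\ge2U$.

Write $\chi^2\nu_\theta=\kappa_\theta\,q_\theta^2\gamma_\theta$, where $q_\theta^2\gamma_\theta$ is a probability law. Regularity gives $\kappa_\theta\ge1/2$. Denote expectation under this law by $E_\theta$.

Let $\pi$ be the posterior of $\theta$, restricted to regular labels and multiplied by $\kappa_\theta$. Its mass lies in $[1/2,1]$. The $\pi$-mixture of the laws $q_\theta^2\gamma_\theta$ is dominated by the posterior and agrees with it outside $\mathcal B$. With $\Delta_\theta(x)=E_\theta[f^*-f(x)]$, it follows that
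$$\tfrac34\Delta(x)\le\int\Delta_\theta(x)\,d\pi\le\Delta(x).\tag{11}$$

Where $\chi>0$, Proposition 2 shows that the gradient of $\log\rho_\theta$ along the slice lies in $W$ and has norm at most $2L^{100}$. In particular, $q_\theta$ is Lipschitz. The gradient of $\chi$ is nonzero with $\nu_\theta$-probability at most $e^{-L/4}$. Let $J_\theta=\int\nabla q_\theta\nabla q_\theta^\top d\gamma_\theta$ and $H_\theta(x)=\phi_x^\top(J_\theta+\Pi_V)\phi_x$. The product rule gives
$$\operatorname{tr}J_\theta\le A,\qquad H_\theta(x)\le A\big(E_\theta\|\Pi_W\phi_x\|^2+e^{-L/4}\big).\tag{12}$$

*Step 2: gaps are comparable to their means.* On the cell, $\ell=f^*-f(x)$ is one of the listed inequalities. Let $s$ be its Lipschitz constant on the slice. Where $\chi>0$, we have $s\le2U\ell$. Since $\rho_\theta$ is log-concave, $\int\ell\,d\nu_\theta\le\ell+Ls$ except with $\nu_\theta$-probability $e^{-L^2/2}$. Also, $\Delta_\theta(x)\le2\int\ell\,d\nu_\theta$. Consequently, the event
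$$\mathcal G_\theta=\{f^*-f(x)\ge\Delta_\theta(x)/A\ \text{ for all }x\}$$
fails with probability at most $2Ne^{-L^2/2}\le e^{-L/4}$ under $q_\theta^2\gamma_\theta$.

Put $w(\theta)=1+\Delta_\theta(z)/\Delta(z)$, so that $\int w\,d\pi\le2$. Multiply Eq.(12) by $w$. On $\mathcal G_\theta$, replace $\Delta_\theta(z)$ by its upper bound $A(f^*-f(z))$. Integrating gives
$$\int wH_\theta(x)\,d\pi\le A^2(1+\sigma^2)a(x)+3Ae^{-L/4}\le A^2(1+\sigma^2)\frac{\Delta(x)}\Lambda.\tag{13}$$
The last inequality uses $3Ae^{-L/4}\le1/T$ and the definition of $\Lambda$.

*Step 3: a small set of labels carries little regret.* We claim that, for every function $0\le\beta(\theta)\le1$ with $\int w\beta\,d\pi\le\epsilon$,
$$\int(1-\beta)\Delta_\theta(x)\,d\pi\ge\Delta(x)/2\quad\text{for all }x.\tag{14}$$
Let $\ell=f(z)-f(x)$, so that $E_t|\ell|\le5\Delta(x)$. We have
$$\int\beta\Delta_\theta(x)\,d\pi\le4\epsilon\Delta(x)+\int\beta E_\theta\ell\,d\pi.$$
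By Eq.(11), it suffices to bound this by $\Delta(x)/4$. Under Eq.(9), the Cauchy–Schwarz inequality bounds the last integral by $5\sqrt\epsilon L^2\Delta(x)=5\Delta(x)/L$, which is enough.

Otherwise, Gaussian integration by parts on the slice gives
$$|E_\theta f(x)-\mu(x)|=\Big|\langle\phi_x,c\rangle+2\int q_\theta\langle\phi_x,\nabla q_\theta\rangle\,d\gamma_\theta\Big|\le\sqrt{2AH_\theta(x)}.$$
Let $\ell_0=\mu(z)-\mu(x)$ and $D=\|E_\theta\ell-\ell_0\|_{L^2(\pi)}$. By Eqs.(10) and (13), and since $\Delta(x)\ge\Lambda/T$,
$$D\le5\sqrt{A^3(1+\sigma^2)\Delta(x)/\Lambda}\le\Delta(x)/10.$$
As $\pi$ has mass at least $1/2$, we have $|\ell_0|\le2(5\Delta(x)+D)$. The last integral above is therefore at most $\epsilon|\ell_0|+D\le(11\epsilon+1/10)\Delta(x)$. This proves Eq.(14).

*Step 4: stopping the competitor.* Set
$$\alpha=\frac{(\epsilon/60)^4}A,\qquad\eta=\frac{\epsilon\alpha}6,\qquad b=\frac{\eta\Lambda}{A^2(1+\sigma^{-2})}.$$
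In this step, $x_1,x_2,\dots$ are the competitor's queries, and $\Delta$ remains the fixed function $\Delta_t$. Let $\tau$ be the first index with $\sum_{s\le\tau}\Delta(x_s)\ge b$. Since $\Delta(x)\ge\Lambda/T$, we have $\tau\le T$.

The list $h=(x_1,\dots,x_\tau)$ is determined without observation $\tau$. Put $H_\theta(h)=\sigma^{-2}\sum_{s<\tau}H_\theta(x_s)$. By Eq.(13),
$$\int wH_\theta(h)\,d\pi\le\eta\quad\text{for every }h.\tag{15}$$

Keep the value of $Y$ supplied to the competitor fixed. Let $Q(h)$ be the probability of $h$ when $g$ is standard Gaussian. Let $Q_\theta(h)$ be the probability of $h$ together with $\mathcal G_\theta$ when $g\sim q_\theta^2\gamma_\theta$.

Halt the competitor before observation $\tau$, and also before any observation that would raise $\sigma^{-2}\sum_sH_\theta(x_s)$ above $\alpha$. Proposition 3 applies to this halted policy. The halting does not change the probability of any list with $H_\theta(h)\le\alpha$. Therefore
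$$\sum_h\big(Q(h)-Q_\theta(h)\big)_+\le5(A\alpha)^{1/4}+\alpha^{-1}\sum_hQ(h)H_\theta(h)+e^{-L/4}.$$

For $Q(h)>0$, let $\beta_h(\theta)=(1-Q_\theta(h)/Q(h))_+$. Integrate the last display against $w\,d\pi$ and use Eq.(15). This gives
$$\sum_hQ(h)\int w\beta_h\,d\pi\le\epsilon/2.$$
So Eq.(14) applies to $\beta_h$ for a set of lists of $Q$-probability at least $1/2$. Since $Q_\theta(h)\ge(1-\beta_h)Q(h)$,
$$E_tR\ge\frac1A\int\sum_hQ_\theta(h)\sum_{s\le\tau}\Delta_\theta(x_s)\,d\pi\ge\frac b{4A}.$$
Thus $\Lambda\le4A^3\eta^{-1}(1+\sigma^{-2})E_tR$. The coefficient $4A^3/\eta$ is bounded by a fixed power of $L$. $\square$

## E. Proofs of Theorems 1 and 2

We treat the exact and Monte Carlo rules together. Call $t$ an *index step* if $\min_x\Delta_t(x)>0$, the anchor solves Eq.(6) within a factor $1+1/T$, and $x_t$ solves Eq.(7) within a factor two. For the exact rule, every other step has $\Delta_t(x_t)=0$.

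The Monte Carlo rule estimates each expectation by a sample average, counting a sample as zero if $G>2B+2L$. If some estimate of $\Delta_t(x)$ is at most $1/(4T)$, it queries that point. Otherwise, it applies Eqs.(6) and (7) to the estimates.

The quantity $E[G;G>2B+2L]$ is negligible. By Markov's and Hoeffding's inequalities, $O(T^4L(B+L)^2)$ samples make all estimates accurate to $c/T^2$, outside an event of negligible probability. For a small absolute $c$, each step is then an index step or has $\Delta_t(x_t)\le1/(2T)$. Steps that are not index steps thus contribute at most $1/2$ plus a negligible amount to $E[R_T\mid\mathcal E]$.

*Proof of Theorem 1.* At an index step, write $a_t(x_t)=a_t'+a_t''$, where
$$a_t'=E_tI_t(x_t),\qquad a_t''=E_t[(f^*-f(z_t))I_t(x_t)]/\Delta_t(z_t).$$
Both lie in $[0,1]$. Set them to zero at other steps. Define
$$\Phi_t=E_tb_t,\qquad\Psi_t=\min_zE_t[b_t(f^*-f(z))].$$
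Recall that $b_{t+1}=b_t-L^{-6}I_t(x_t)$ and $1\le b_t\le2$. Using $z_t$ as a candidate in $\Psi_{t+1}$ at index steps, and an exact minimizer at other steps, we obtain
$$E_t\Phi_{t+1}\le\Phi_te^{-a_t'/(2L^6)},\qquad E_t\Psi_{t+1}\le(1+1/T)\Psi_te^{-a_t''/(2L^6)}.$$
Apply the maximal inequality for nonnegative supermartingales. Outside an event of negligible probability, for all $t\le T+1$,
$$\Phi_t\exp\Big(\sum_{s<t}\frac{a_s'}{2L^6}\Big)\le e^L,\qquad\Psi_t\exp\Big(\sum_{s<t}\frac{a_s''}{2L^6}\Big)\le e^L.$$

Let $\mathcal T$ be the set of index steps with $\Psi_t\ge e^{-L}$, and let $X=\sum_{t\in\mathcal T}(a_t(x_t)+1/T)$. Evaluating the last display at the final element of $\mathcal T$ gives $X\le L^8$. On the exceptional event, we still have $X\le2T+1$.

At every index step,
$$\Delta_t(x_t)\le2\Lambda_t\big(a_t(x_t)+1/T\big).$$
If $t\notin\mathcal T$, then $\Lambda_t\le T\Psi_t$ is negligible. If $t\in\mathcal T$, Lemma 3 applies, because $\Delta_t(z_t)\le2(1+1/T)\min_x\Delta_t(x)$.

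The event $\mathcal E$ and the coefficient of $E_tR$ below are known at time $t$. Since $R\le TG$,
$$E\Big[\sum_{t\in\mathcal T}\big(a_t(x_t)+1/T\big)E_tR\ \Big|\ \mathcal E\Big]=E[XR\mid\mathcal E]\le L^8E[R\mid\mathcal E]+\text{negligible}.$$
The square-root terms contribute at most $2L^{C_1+8}\sqrt{(1+\sigma^2)T}$ plus a negligible amount. The terms containing $\zeta_t$ are negligible.

Finally, $E[R_T\mid\mathcal E]=E[\sum_t\Delta_t(x_t)\mid\mathcal E]$. All error bounds are uniform in the competitor, so taking the infimum over competitors proves the theorem. $\square$

*Proof of Theorem 2.* It suffices to verify Eq.(9) on $\mathcal E$, outside an event of negligible probability. On that exceptional event we use $\Lambda_t\le TE_tG$. The preceding proof then applies without the square-root term.

If $S$ is a polyhedron, the posterior $\gamma_t(\cdot\mid S)$ is log-concave, and Eq.(9) follows from Borell's inequality.

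Suppose that $S$ is the complement of a polyhedron. Run the rule with input $Y=1$ on an unconditioned draw of $g$. This run agrees with the actual run on $\mathcal E$, and its posterior probability of $S$ is $\gamma_t(S)$. Hence $P(\mathcal E,\ \gamma_t(S)<e^{-L})\le e^{-L}$, and we may assume $\gamma_t(S)\ge e^{-L}$.

Write a nonconstant affine function as $\ell=s(Z-c)$, where $s>0$ and $Z$ is standard normal under $\gamma_t$. Jensen's inequality gives
$$E_tZ^2\le4\log\big(\sqrt2/\gamma_t(S)\big)\le5L.$$
Each line in the direction of $Z$ meets $S$ in the whole line or in at most two rays. Condition on the line and on the ray. Then $Z$ is a standard normal variable, possibly truncated to a ray, and its density is at most one plus the absolute value of its conditional mean.

A variable with density at most $D$ has mean distance at least $1/(4D)$ from any point. Averaging with Jensen's inequality gives
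$$E_t|\ell|\ge\frac{s}{4(1+\sqrt{5L})}.$$
Since $(E_t\ell^2)^{1/2}\le E_t|\ell|+s\sqrt{5L}$, Eq.(9) follows. $\square$

## F. Proof of Proposition 4

Let $n=\lfloor T^{3/4}\rfloor$. Gaussian tail estimates give $P(N(0,1)>h\pm1)=T^{-1+o(1)}$.

Let $F_0$ be the event that all $n$ uncertain values are at most $-1$. Let $F_j$ be the event that value $j$ is at least $1$ and the other uncertain values are at most $-1$. These events are disjoint, with $P(F_0)\to1$ and $P(F_j)=T^{-1+o(1)}$.

Consider a policy that ignores $Y$. If it queries at least $n/4$ distinct uncertain points on average given $F_0$, its expected regret is at least $P(F_0)n/4$. Otherwise, at least $n/2$ indices $j$ are never queried with probability at least $1/2$ given $F_0$. This probability is the same given $F_j$, because the run does not depend on value $j$ before querying it. Missing $j$ on $F_j$ costs at least $T$. In either case, the expected regret is at least $T^{3/4-o(1)}$.

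A policy that sees $Y$ can query the known point throughout when $f^*\le0$, with zero regret. The other case has probability at most $n/T$. There it can run the upper confidence bound algorithm, whose expected regret given $f$ is at most $8\sqrt{(n+1)T\log T}+3(n+1)G$ (Lattimore and Szepesvári, 2020, Theorem 7.2). Gaussian tails give $E[G;f^*>0]\le T^{-1/4+o(1)}$. Hence $R^*\le T^{5/8+o(1)}$, and Theorem 1 completes the proof. $\square$
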